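# Contrastive learning, hidden variables, and communication between views

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-view analysis of contrastive learning, a hidden variable that makes the two views conditionally independent guarantees a low-dimensional embedding. Such a variable usually cannot be recovered from the views. We ask how many bits the views must exchange to compute a substitute: a transcript that leaves them nearly independent and nearly solves the contrastive problem. We show that $O(\Lambda/\varepsilon)$ bits bring both the conditional mutual information and the excess contrastive loss below $\varepsilon$, where $\Lambda$ is the sum of the canonical correlations. If the density ratio has an $m$-dimensional embedding, then $O(m\log(1+1/\sqrt{\varepsilon m}))$ bits suffice, which is $O(\sqrt{m/\varepsilon})$. Both bounds are optimal up to absolute constants, the second even when a hidden variable with only $m$ states exists. Sending a compressed embedding can be quadratically more expensive.

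## 1 Introduction

Contrastive learning builds representations by training a model to tell two views of one data point from views of unrelated points. The optimal predictor for this task is the ratio $g^\star$ between the joint density of the views and the product of their marginals. It is commonly approximated by embedding each view separately and taking an inner product.

Tosh, Krishnamurthy, and Hsu (2021) explained the dimension of these embeddings through hidden variables. Suppose the views $X$ and $Z$ are independent given $H$. If $H$ has $m$ states, then $g^\star$ has an exact $m$-dimensional embedding. For general $H$, a variance $V(H)$ controls the dimension of an approximate embedding. Unlike analyses of block models (Du et al., 2019), theirs does not require that $H$ be decodable from the views.

That generality raises a question. The variable $H$ is small but unobservable, while the trivial choice $H=(X,Z)$ is observable but may be enormous. *What does it cost to replace a hidden variable by one that the two views can compute together?*

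In this work, we give each view to a separate party and let the parties exchange bits. The transcript should do both jobs of a hidden variable: it should make the views nearly independent, and it should yield a nearly optimal contrastive predictor. The obvious strategy is to transmit a quantized embedding, whose length grows linearly with its dimension. We show that the square root of the dimension is enough, and we determine the worst-case tradeoff between length and accuracy.

### 1.1 Overview of results

For a transcript $T$, let $\varepsilon_{\rm ind}(T)=I(X;Z\mid T)$, and let $\varepsilon_{\rm loss}(T)$ be the excess contrastive loss of the best predictor based on $T$. Let $\Lambda$ be the sum of the nonlinear canonical correlations of the views. Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 7 (Restated).** *For every distribution of $(X,Z)$ and every $\varepsilon\in(0,1]$, both errors can be made at most $\varepsilon$ by a deterministic conversation of length at most*

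- *(a) $C\Lambda/\varepsilon$, which is at most $C\sqrt{1+V(H)}/\varepsilon$ for every hidden variable $H$;*
- *(b) $Cm\log(1+1/\sqrt{\varepsilon m})$, if $g^\star$ has an $m$-dimensional embedding.*

No upper or lower bound on $g^\star$ is assumed, and the sizes of the data spaces play no role. The proof uses the trace norm as a potential function. Its main step shows that, because $g^\star$ is *nonnegative*, one party can always lower this potential at a rate per bit comparable to the remaining error.

In Section 4, we show that neither bound can be improved.

**Theorem 11 (Restated).** *For all small $\varepsilon$ and large $m$, bounds (a) and (b) are each attained up to an absolute constant, even if only one of the two errors must be small. For (b), this happens in models that have a hidden variable with $m$ states.*

Thus, at constant accuracy, a hidden variable of $\log_2 m$ bits always has a computable substitute of $O(\sqrt m)$ bits, and sometimes has none of smaller order. For lengths $k$ between $C\sqrt m$ and $m$, the worst-case error has order $m/k^2$.

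In Section 5, we show that the savings require interaction: a single message may need order $m$, or order $\Lambda^2$, bits. Appendix B gives a consequence for Boolean functions. Under product distributions, approximate rank $r$ implies a classical protocol with $O(\sqrt r)$ bits and small constant error.

### 1.2 Related work

The common information of Wyner (1975) measures the size of a hidden variable from which the views can be *generated*. It is closely tied to nonnegative rank (Braun et al., 2017). Computing a variable *from* the views is a different problem: our hard examples have common information at most $\log m$. Transcripts that make two sources conditionally independent were studied by Tyagi (2013), for long i.i.d. sequences, in connection with secret key agreement.

Square-root bounds in terms of rank are known for discrete matrices. Lovett (2016) gave protocols with $O(\sqrt m\log m)$ bits for Boolean matrices of rank $m$, and Sudakov and Tomon (2024) removed the logarithm. Hunter et al. (2024) found large constant submatrices in nonnegative integer matrices, and in sparse nonnegative matrices with no entries in $(0,1)$. Balla et al. (2025) did so for Boolean matrices of bounded normalized trace norm. These arguments rely on a gap between the possible values of the entries. Exactly constant submatrices are also what drive the rank reduction of Nisan and Wigderson (1995). A density ratio need have neither feature.

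For real matrices that approximate a Boolean function, the best general classical bounds we know of are quadratic in the factorization norm (Linial and Shraibman, 2009) and linear in the rank (Gál and Syed, 2021). The latter work obtains $O(\sqrt r\log r)$ with quantum communication. Those bounds hold for all inputs. Appendix B improves both classical bounds quadratically for product distributions.

Our upper bound borrows several ideas. Lowering the mean of a matrix by repeated halving, with Grothendieck's inequality supplying the discrepancy, appears in Sudakov and Tomon (2024), Hunter et al. (2024), and Balla et al. (2025). For Boolean XOR functions, Tsang et al. (2013) used the Fourier $\ell_1$ norm, which is a trace norm, as a potential. Decomposing a measure by random linear tilts is the idea behind stochastic localization (Eldan, 2020). We also use the Bures–Wasserstein distance (Bhatia et al., 2019). The new ingredient is Lemma 4, which turns nonnegativity alone into a decrease of the trace norm.

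Our main hard example interpolates between two familiar problems. One is disjointness under product distributions (Babai et al., 1986; Bottesch et al., 2015; Hunter et al., 2026). The other is gap Hamming distance (Chakrabarti and Regev, 2012). Its analysis adapts the second-moment approach of Vidick (2012) and the use of Talagrand's inequality by Sherstov (2012).

## 2 Conversations between views

In this section, we recall the contrastive setting and define the two errors of a conversation.

### 2.1 Data distribution and notation

Let $P$ be the distribution of $(X,Z)$, let $Q=p_X\otimes p_Z$, and let $g^\star=dP/dQ$. **Expectations over the views are taken under $Q$** unless marked otherwise. The quantity $I(X;Z\mid T)$ always refers to $P$. Logarithms are natural unless a base is shown.

The contrastive loss of a nonnegative predictor $h$ is
$$L(h)=\tfrac12\,\mathbb E\big[g^\star\log(1+1/h)+\log(1+h)\big].$$
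This is the loss $L_{\rm direct}$ of Tosh et al. (2021), and $g^\star$ minimizes it. We write
$$\operatorname{kl}(y,y')=y\log(y/y')-y+y',\qquad \operatorname{kl}(0,0)=0 .$$

### 2.2 Hidden variables and canonical correlations

The function $g^\star$ is the kernel of the operator $\phi\mapsto\mathbb E_P[\phi(Z)\mid X]$ from $L^2(p_Z)$ to $L^2(p_X)$. This operator has norm one. Its singular values are the canonical correlations, and we let $\Lambda\in[1,\infty]$ be its trace norm.

A *hidden variable* is any $H$ given which $X$ and $Z$ are independent under $P$. The variance used by Tosh et al. (2021) is
$$V(H)=\operatorname{var}\left(\frac{p_{X\mid H}(X\mid\bar H)\,p_{Z\mid H}(Z\mid\bar H)}{p_X(X)\,p_Z(Z)}\right),\qquad (X,Z,\bar H)\sim Q\otimes p_H .$$

**Lemma 1.** *If $g^\star(x,z)=\eta(x)^\top\psi(z)$ for $\mathbb R^m$-valued $\eta$ and $\psi$, then the operator has rank at most $m$, and $\Lambda\le m$. This holds when some hidden variable has $m$ states. For every hidden variable, $\Lambda\le\sqrt{1+V(H)}$.*

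All proofs are in Appendix A.

### 2.3 Conversations and their errors

A *conversation* is a deterministic protocol between a party holding $X$ and a party holding $Z$, both of whom know $P$. Its *length* is the largest number of bits sent on any input. The transcript $T$ of a conversation of length $k$ partitions the input space into at most $2^k$ rectangles. We define
$$\varepsilon_{\rm ind}(T)=I(X;Z\mid T),\qquad \varepsilon_{\rm loss}(T)=\inf_h L(h(T))-L(g^\star).$$
Both errors are controlled by how well $g_T:=\mathbb E[g^\star\mid T]$ approximates $g^\star$.

**Lemma 2.** *Every transcript satisfies $\varepsilon_{\rm ind}(T)\le\mathbb E\operatorname{kl}(g^\star,g_T)$. Every function $T$ of $(X,Z)$ satisfies*
$$\frac14\,\mathbb E\,\frac{(g^\star-g_T)^2}{(1+g^\star+g_T)^2}\ \le\ \varepsilon_{\rm loss}(T)\ \le\ \frac12\,\mathbb E\operatorname{kl}(g^\star,g_T).$$

So it suffices to estimate a nonnegative kernel on independent inputs.

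## 3 Short conversations

What should the parties say to each other? We answer this for any kernel $f\ge0$ whose operator has norm at most one and trace norm at most $\Lambda$, where $\Lambda\ge1$. In particular, $\mathbb Ef\le1$ and $\mathbb Ef^2\le\Lambda$. Until Theorem 6, we take the data spaces to be finite and allow private random coins.

### 3.1 A potential function

Given any partial transcript, the inputs are still independent. We call the pair $(\alpha,\beta)$ of their conditional distributions the *state*.

Any decomposition $\alpha=\sum_jw_j\alpha_j$ into at most $2^\ell$ distributions defines an $\ell$-bit message. On input $x$, the first party sends $j$ with probability $w_j\alpha_j(x)/\alpha(x)$. The state then becomes $(\alpha_j,\beta)$ with probability $w_j$. The same applies to the second party.

In state $(\alpha,\beta)$, put
$$\bar f=\mathbb E_{\alpha\otimes\beta}f,\qquad A(x)=\mathbb E_\beta f(x,\cdot),\qquad B(z)=\mathbb E_\alpha f(\cdot,z),\qquad M=f-A-B+\bar f .$$
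Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of the centered kernel $M$, viewed as an operator from $L^2(\beta)$ to $L^2(\alpha)$. Our potential is
$$\Phi=\mathsf N+\mathsf D,\qquad\text{where}\quad \mathsf N=\sum_i\sigma_i,\quad \mathsf D=\mathbb E_{\alpha\otimes\beta}\operatorname{kl}(f,\bar f).$$
The goal is to make the expected value of $\mathsf D$ small.

**Lemma 3.** *No message increases the expected value of $\mathsf N$ or of $\mathsf D$.*

### 3.2 One good message

The potential can be lowered at a rate governed by $\mathsf R=\rho+\bar f\,(\pi_A+\pi_B)$, where
$$\rho=\sum_i\frac{\sigma_i^2}{\max\{\sigma_i,\bar f\}},\qquad \pi_A=\alpha\big(A<\tfrac34\bar f\big),\qquad \pi_B=\beta\big(B<\tfrac34\bar f\big).$$

**Lemma 4.** *Let $C_0=1104$. In every state, for some $\ell\ge1$, one of the parties has an $\ell$-bit message that lowers the expected potential by at least $\ell\,\mathsf R/C_0$.*

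For intuition, imagine tilting $\alpha$ and $\beta$ repeatedly in opposite directions, so as to lower the mean of $f$ as fast as possible. The mean cannot become negative, so the correlation that drives this process must soon run out. For that to happen, the covariance of the embedding must change substantially on at least one side. The tilts on that side define a message, and a message that changes the covariance lowers the trace norm.

Nonnegativity is essential. The signed kernel $x^\top z/\sqrt m$ on $\{\pm1\}^m$ has rank $m$ and trace norm $\sqrt m$. Yet estimating it with small constant mean squared error takes $\Omega(m)$ bits, as (5) below shows with $b=2$.

### 3.3 From messages to conversations

We repeat these messages, stop at a suitable time, and let the parties announce $A(X)$ and $B(Z)$.

**Lemma 5.** *Suppose a conversation has reached expected potential at most $\Phi_0$. Fix an integer $k\ge1$ and $\delta\in(0,1)$, and put $\gamma=C_0\Phi_0/k$. A continuation of length $k+O(\log(2\Lambda/\delta))$ achieves*
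$$\mathbb E\,\mathsf D\le3\gamma+6\delta .$$
*If $f$ has rank at most $m$, the same continuation achieves $\mathbb E\,\mathsf N\le\gamma+\sqrt{m\gamma}$.*

One application gives the trace norm bound. Applying the lemma repeatedly, with $k$ doubling each time, gives the rank bound for $\varepsilon\ge1/m$. A covering argument handles smaller $\varepsilon$.

**Theorem 6.** *Let $f\ge0$ be a kernel on a product probability space, with operator norm at most one and trace norm at most $\Lambda\in[1,\infty)$. For every $\varepsilon\in(0,1]$, some deterministic conversation of length at most $C\Lambda/\varepsilon$ satisfies*
$$\mathbb E\operatorname{kl}\big(f,\mathbb E[f\mid T]\big)\le\varepsilon .$$
*If $f$ has rank at most $m$, there is also such a conversation of length at most $Cm\log(1+1/\sqrt{\varepsilon m})$.*

Taking $f=g^\star$ and using Lemmas 1 and 2 gives the main upper bound.

**Theorem 7.** *For every $\varepsilon\in(0,1]$, there are conversations with $\varepsilon_{\rm ind}(T)\le\varepsilon$ and $\varepsilon_{\rm loss}(T)\le\varepsilon$ whose lengths are at most*

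- *(a) $C\Lambda/\varepsilon\le C\sqrt{1+V(H)}/\varepsilon$, for every hidden variable $H$;*
- *(b) $Cm\log(1+1/\sqrt{\varepsilon m})$, if $g^\star$ has an $m$-dimensional embedding.*

## 4 Lower bounds under hidden variable structure

We now show that Theorem 7 is sharp, using two models with discrete hidden variables. We first reduce both errors to a conditional variance.

**Lemma 8.** *Suppose $\mathbb E(g^\star-1)^2\le v\le1$ and $\mathbb E(g^\star-1)^4\le4v^2$. If a conversation of length $k$ has $\min\{\varepsilon_{\rm ind},\varepsilon_{\rm loss}\}\le\varepsilon\le1$, then some partition $\mathcal R$ into at most $2^{k+2}/\varepsilon^2$ rectangles satisfies*
$$\mathbb E\operatorname{var}(g^\star\mid\mathcal R)\le26\,(\varepsilon/v)^{1/3}\,v .$$

### 4.1 Planted word model

Each view is a document of $s$ tokens from a vocabulary of size $b\ge2$.

- Draw a position and a word, $H=(J,W)$, uniformly from $[s]\times[b]$.
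- Set $X_J=Z_J=W$, and draw all other tokens independently and uniformly.

The hidden variable has $sb$ states, the marginals are uniform, and
$$g^\star(x,z)=\frac bs\,\#\{j:x_j=z_j\}.$$

**Proposition 9.** *In this model, $\Lambda=\sqrt{1+V(H)}=b$. There are absolute constants $c_1,s_0>0$ such that, if $s\ge\max\{b,s_0\}$, every conversation of length at most $c_1s$ has*
$$\min\{\varepsilon_{\rm ind},\varepsilon_{\rm loss}\}\ge c_1b/s .$$

### 4.2 Continuous model

For very small errors we use views in $[-1,1]^s$. Draw $H=(J,\Theta)$ uniformly from $[s]\times\{\pm1\}$. Then draw the views independently, each with density proportional to $1+\Theta x_J$. The hidden variable has $2s$ states, the marginals are uniform, and $g^\star(x,z)=1+x^\top z/s$.

**Proposition 10.** *Let $s\ge24$ and $\varepsilon\le1/s$. In this model, every conversation with $\min\{\varepsilon_{\rm ind},\varepsilon_{\rm loss}\}\le\varepsilon$ has length at least $\frac s{12}\log_2\frac1{\varepsilon s}-6s$.*

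Together, the two models cover every sufficiently small accuracy.

**Theorem 11.** *There are absolute constants $c,\varepsilon_0,m_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$. Achieving $\min\{\varepsilon_{\rm ind},\varepsilon_{\rm loss}\}\le\varepsilon$ requires length at least*

- *(a) $cb/\varepsilon$ in some model with $\Lambda=\sqrt{1+V(H)}=b$, for every integer $b\ge2$;*
- *(b) $cm\log(1+1/\sqrt{\varepsilon m})$ in some model whose hidden variable has at most $m$ states, for every $m\ge m_0$.*

## 5 The role of interaction

Finally, we compare conversations with compressed embeddings. Suppose that one party sends a single message, and the other predicts from that message and its entire view.

**Proposition 12.** *For every $n$, there is a model with a $4n$-state hidden variable, $g^\star\le2$, and $\Lambda=1+\sqrt n$ that has the following property. Whichever party speaks, a message of at most $n/4$ bits leaves excess contrastive loss at least $1/800$.*

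In the same model, Theorem 7 achieves any constant accuracy with $O(\sqrt n)$ bits. So neither of its bounds can be obtained by compressing one view.

Our upper bounds are existence statements for a known distribution, and they may use many rounds. We do not know whether a constant number of rounds suffices. Also, the planted word model has $\sup g^\star=b$, which grows with $m$ at constant accuracy. It remains open whether a constant bound on $g^\star$ permits conversations much shorter than $\sqrt m$.

## Appendix A. Omitted proofs

We use the following elementary facts. The function $\operatorname{kl}$ is jointly convex, and for $y,\delta\ge0$ and $y'>0$,
$$(\sqrt y-\sqrt{y'})^2\le\operatorname{kl}(y,y')\le\frac{(y-y')^2}{y'},\qquad \operatorname{kl}(y,y'+\delta)\le\operatorname{kl}(y,y')+\delta. \tag{1}$$
As for any Bregman divergence, the conditional mean $\mathbb E[f\mid T]$ minimizes $\mathbb E\operatorname{kl}(f,h(T))$ over $h$.

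### A.1 Proof of Lemma 1

If $g^\star=\eta^\top\psi$, the functions $g^\star(x,\cdot)$ span a space of dimension at most $m$. So the operator has at most $m$ nonzero singular values, each at most one.

For a hidden variable, put $a_h=p_{X\mid H}(\cdot\mid h)/p_X$ and $b_h=p_{Z\mid H}(\cdot\mid h)/p_Z$. Then $g^\star(x,z)=\mathbb E_H[a_H(x)b_H(z)]$. This is an $m$-dimensional embedding if $H$ has $m$ states. In general, the triangle inequality for the trace norm gives
$$\Lambda\le\mathbb E_H\|a_H\|_2\|b_H\|_2\le\big(\mathbb E_H\|a_H\|_2^2\|b_H\|_2^2\big)^{1/2}=\sqrt{1+V(H)}.\qquad\square$$

### A.2 Proof of Lemma 2

Summing over the rectangles $R$ of the transcript,
$$\mathbb E\operatorname{kl}(g^\star,g_T)=\sum_RP(R)\operatorname{KL}\big(P(\cdot\mid R)\,\|\,Q(\cdot\mid R)\big).$$
Each $Q(\cdot\mid R)$ is a product distribution, and mutual information is the smallest divergence to a product distribution. This proves the first claim.

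Next, $L(h)-L(g^\star)$ is half the expected Bregman divergence from $g^\star$ to $h$ generated by $y\log y-(1+y)\log(1+y)$. So $g_T$ is the best predictor based on $T$. The generator has second derivative $1/(y(1+y))$. This is at most $1/y$, which gives the upper bound. Between $g^\star$ and $g_T$ it is at least $(1+g^\star+g_T)^{-2}$, which gives the lower bound. $\square$

### A.3 Proof of Lemma 3

By symmetry, consider a message $\alpha=\sum_jw_j\alpha_j$. Let $\bar f_j$ be the mean of $f$ in state $(\alpha_j,\beta)$. Since $\mathsf D=\mathbb E_{\alpha\otimes\beta}[f\log f]-\bar f\log\bar f$, the expected decrease in $\mathsf D$ is
$$\sum_jw_j\operatorname{kl}(\bar f_j,\bar f)\ge0. \tag{2}$$

For $\mathsf N$, use the singular value decomposition to write $M(x,z)=u(x)^\top v(z)$. Here $u$ and $v$ have mean zero and covariance $\Sigma=\operatorname{diag}(\sigma_i)$ under $\alpha$ and $\beta$, respectively.

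For $\alpha'\ll\alpha$ and $\beta'\ll\beta$, put $C_{\alpha'}=\operatorname{Cov}_{\alpha'}(u)$ and $C_{\beta'}=\operatorname{Cov}_{\beta'}(v)$. Centering removes functions of a single view, so the centered kernel in state $(\alpha',\beta')$ is
$$(u-\mathbb E_{\alpha'}u)^\top(v-\mathbb E_{\beta'}v).$$
Its nonzero singular values are those of $C_{\alpha'}^{1/2}C_{\beta'}^{1/2}$.

Define the squared Bures–Wasserstein distance
$$d(\alpha')=\min_{O\text{ orthogonal}}\big\|C_{\alpha'}^{1/2}O-\Sigma^{1/2}\big\|_F^2=\operatorname{tr}C_{\alpha'}+\mathsf N(\alpha,\beta)-2\,\mathsf N(\alpha',\beta),$$
and define $d(\beta')$ in the same way. The law of total variance gives $\sum_jw_j\operatorname{tr}C_{\alpha_j}\le\operatorname{tr}\Sigma=\mathsf N(\alpha,\beta)$. Therefore
$$\mathsf N(\alpha,\beta)-\sum_jw_j\,\mathsf N(\alpha_j,\beta)\ \ge\ \frac12\sum_jw_j\,d(\alpha_j)\ \ge\ 0. \tag{3}$$
$\square$

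### A.4 Proof of Lemma 4

We use Grothendieck's theorem in its factorization form (Pisier, 2012, Section 2).

> Let $\mathcal B$ be a real bilinear form on the functions on two finite sets, with $|\mathcal B(a,b)|\le\kappa\|a\|_\infty\|b\|_\infty$. Then there are probability distributions $\lambda,\lambda'$ such that $|\mathcal B(a,b)|\le2\kappa\|a\|_{L^2(\lambda)}\|b\|_{L^2(\lambda')}$ for all $a,b$.

If $\bar f=0$, then $\mathsf R=0$ and a constant bit will do. Assume $\bar f>0$. Keep the notation of A.3 for the given state, and put
$$\phi(\tau)=\sum_i(\sigma_i-\tau)_+ .$$

**Step 1: weak correlation forces a change of covariance.** Suppose the centered kernel in state $(\alpha',\beta')$ has operator norm at most $\tau$. We claim that
$$d(\alpha')+d(\beta')\ge\phi(2\tau). \tag{4}$$
Let $p_i$ and $q_i$ be the $i$th columns of the minimizers $C_{\alpha'}^{1/2}O$ and $C_{\beta'}^{1/2}O'$. Let $r_i$ be the $i$th column of $\Sigma^{1/2}$. The number $p_i^\top q_i$ is a diagonal entry of $O^\top C_{\alpha'}^{1/2}C_{\beta'}^{1/2}O'$, so it is at most $\tau$. Hence
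$$\|p_i-r_i\|^2+\|q_i-r_i\|^2=\|p_i+q_i-r_i\|^2+\sigma_i-2p_i^\top q_i\ge\sigma_i-2\tau .$$
The left side is also nonnegative. Summing over $i$ proves (4).

**Step 2: small discrepancy gives weak correlation on half of each side.** For a state $(\alpha',\beta')$, define
$$\operatorname{disc}(\alpha',\beta')=\max\big\{\mathbb E_{\alpha'\otimes\beta'}[f(X,Z)a(X)b(Z)]:\ |a|,|b|\le1,\ \mathbb E_{\alpha'}a=\mathbb E_{\beta'}b=0\big\}.$$
We claim that there are distributions $\alpha^\circ\le2\alpha'$ and $\beta^\circ\le2\beta'$ whose centered kernel has operator norm at most $32\operatorname{disc}(\alpha',\beta')$.

Let $M'$ be the centered kernel in state $(\alpha',\beta')$, and let $\mathcal B(a,b)=\mathbb E_{\alpha'\otimes\beta'}[M'ab]$. Centering a function at most doubles its supremum norm. So Grothendieck's theorem applies with $\kappa=4\operatorname{disc}(\alpha',\beta')$.

The set $\{\lambda\le2\alpha'\}$ has $\alpha'$-mass at least $1/2$. Let $\alpha^\circ$ be $\alpha'$ conditioned on this set. Its density $w=d\alpha^\circ/d\alpha'$ is at most $2$, and therefore
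$$\|wa\|_{L^2(\lambda)}\le2\|a\|_{L^2(\alpha^\circ)} .$$
Define $\beta^\circ$ and $w'$ symmetrically. If $a$ and $b$ have mean zero under $\alpha^\circ$ and $\beta^\circ$, then
$$\mathbb E_{\alpha^\circ\otimes\beta^\circ}[fab]=\mathcal B(wa,w'b)\le8\kappa\,\|a\|_{L^2(\alpha^\circ)}\|b\|_{L^2(\beta^\circ)} .$$
This proves the claim.

**Step 3: nonnegativity bounds the total discrepancy.** We define an auxiliary random process, starting from $(\alpha_0,\beta_0)=(\alpha,\beta)$. It serves only to construct decompositions of $\alpha$ and $\beta$.

At time $t$, let $a,b$ attain $\operatorname{disc}(\alpha_t,\beta_t)$, draw a fresh uniform sign $\xi$, and set
$$\alpha_{t+1}=(1+\xi a)\alpha_t,\qquad\beta_{t+1}=(1-\xi b)\beta_t .$$
Both sequences are martingales of probability distributions. Averaged over $\xi$, this step lowers the mean of $f$ by exactly $\operatorname{disc}(\alpha_t,\beta_t)$. Since $f\ge0$, the numbers $\tau_t=64\,\mathbb E\operatorname{disc}(\alpha_t,\beta_t)$ satisfy
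$$\sum_{t\ge0}\tau_t\le64\bar f .$$

Fix $t$. The distribution $\alpha$ is the average of $\alpha_t$ over $2^t$ sign sequences. Using Step 2, split each $\alpha_t$ into the equally weighted distributions $\alpha_t^\circ$ and $2\alpha_t-\alpha_t^\circ$. This defines a $(t+1)$-bit message for the first party. By (3), it lowers the expected value of $\mathsf N$ by at least $\frac14\mathbb E\,d(\alpha_t^\circ)$.

The second party has a corresponding message. By (4) and the convexity of $\phi$,
$$\mathbb E\big[d(\alpha_t^\circ)+d(\beta_t^\circ)\big]\ge\phi(\tau_t).$$
So the better of these two messages lowers the expected value of $\mathsf N$ by at least $\phi(\tau_t)/8$.

**Step 4: choosing the length.** For $\tau>0$, let $\ell(\tau)=1+\min\{t:\tau_t\le\tau\}$. Since $\phi$ is nonincreasing, some $\ell(\tau)$-bit message lowers the expected value of $\mathsf N$ by at least $\phi(\tau)/8$.

We have $\ell(\tau)\le1+\#\{t:\tau_t>\tau\}$. Integrating this bound and the definition of $\phi$ gives
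$$\int_0^{\bar f}\ell(\tau)\,d\tau\le65\bar f,\qquad\int_0^{\bar f}\phi(\tau)\,d\tau\ge\frac12\sum_i\sigma_i\min\{\sigma_i,\bar f\}=\frac{\bar f\rho}2 .$$
Thus $\phi(\tau)\ge\ell(\tau)\rho/130$ for some $\tau$. The corresponding message lowers $\mathsf N$ by at least $\rho/1040$ per bit.

**Step 5: the marginal terms.** The first party can instead send one bit indicating whether $A(X)<\frac34\bar f$. By (2), this lowers the expected value of $\mathsf D$ by at least
$$\pi_A\operatorname{kl}(\tfrac34\bar f,\bar f)\ge\bar f\pi_A/32 .$$
The second party can likewise gain $\bar f\pi_B/32$. By Lemma 3, each of our three messages lowers $\Phi$ by at least its stated gain. The best rate per bit is at least $\mathsf R/(1040+32+32)$. $\square$

### A.5 Proof of Lemma 5

**Stopping.** Consider repeating the messages of Lemma 4. Let $\ell_j$ and $\mathsf R_j$ be the message length and the value of $\mathsf R$ in the $j$th state, for $j\ge0$. Since the potential is nonnegative, telescoping gives
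$$\mathbb E\sum_{j<k}\ell_j\mathsf R_j\le C_0\Phi_0 .$$
For $t\in\{0,\dots,k-1\}$, let $j(t)$ be the first index with $\ell_0+\dots+\ell_{j(t)}>t$. Then $j(t)<k$, and each index $j$ arises from at most $\ell_j$ values of $t$. Hence $\mathbb E\,\mathsf R_{j(t)}\le\gamma$ for some fixed $t$.

The parties stop just before message $j(t)$. They can do so because $\ell_j$ is determined by the $j$th state. They have then sent at most $t<k$ bits, and $\mathbb E\,\mathsf R\le\gamma$.

**The trace norm.** In a stopped state, the singular values above $\bar f$ sum to at most $\rho$. The squares of the others sum to at most $\bar f\rho$. If $f$ has rank at most $m$, so does $M$, and therefore
$$\mathsf N\le\rho+\sqrt{m\bar f\rho}.$$
Since $\mathbb E\bar f=\mathbb Ef\le1$, Cauchy–Schwarz gives $\mathbb E\,\mathsf N\le\gamma+\sqrt{m\gamma}$. By Lemma 3, later messages preserve this bound.

**Announcements.** Put $S=6\Lambda$. To *announce* a nonnegative number, a party rounds it up to a multiple of $\delta$ and sends it. If the number exceeds $S^2/\delta^2$, the party sends an overflow symbol instead. This takes $O(\log(2\Lambda/\delta))$ bits.

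If the number has mean at most $S$, overflow has probability at most $\delta^2/S$. On overflow we predict the constant $S/\delta$. By (1), $\operatorname{kl}(f,S/\delta)\le\delta f^2/S+S/\delta$. Since $\mathbb Ef^2\le S$, each overflow event contributes at most $2\delta$ to the expected error.

**The divergence.** In the stopped state, the parties announce $A(X)$ and $B(Z)$, each of which has overall mean at most one. If $\bar f=0$, we predict zero and incur no error. Otherwise, let $r=\max\{\bar f,\|M\|_2\}$ and consider the unrounded predictor
$$h=\max\{A+B-\bar f,\ r/2\}=\max\{f-M,\ r/2\}.$$
If $f-M\ge r/2$, then $f-h=M$. If not, then $-r/2\le f-h\le M$. So (1) gives
$$\operatorname{kl}(f,h)\le\frac{2M^2}r+\frac r2\,\mathbf 1\{A+B-\bar f<r/2\}.$$

Since $\max\{\sigma_i,\bar f\}\le r$, we have $\|M\|_2^2/r\le\rho$. For the last term there are two cases.

- If $r=\|M\|_2$, then $r\le\rho$, and the term is at most $\rho/2$.
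- If $r=\bar f$, the event forces $A<\frac34\bar f$ or $B<\frac34\bar f$. The term then has mean at most $\bar f(\pi_A+\pi_B)/2$.

In both cases, $\mathbb E_{\alpha\otimes\beta}\operatorname{kl}(f,h)\le3\mathsf R$.

Using the announced values raises $h$ by at most $2\delta$, which costs at most $2\delta$ by (1). The two overflow events cost at most $4\delta$. The resulting predictor is a function of the transcript, so the final state satisfies $\mathbb E\,\mathsf D\le3\gamma+6\delta$. $\square$

### A.6 Proof of Theorem 6

**Reductions.** Since $f\in L^2$, its conditional expectations $f'$ on suitable finite product partitions converge to it in $L^2$. Hence
$$\mathbb E\operatorname{kl}(f,f')=\mathbb E[f\log f]-\mathbb E[f'\log f']\to0 .$$
Each $f'$ is nonnegative and is obtained by composing the operator of $f$ with orthogonal projections. So its rank and norms are no larger than those of $f$. For a conversation that depends only on the cells, the error for $f$ equals the error for $f'$ plus $\mathbb E\operatorname{kl}(f,f')$. After halving $\varepsilon$, we may therefore assume that the spaces are finite.

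Private coins can be removed at the end. Keep the predictor fixed as a function of the transcript, and fix coins for which its error is at most the average. Replacing the predictor by the conditional mean can only help.

**The trace norm bound.** Initially $\mathsf N\le\Lambda$. By Jensen's inequality,
$$\mathsf D\le2\bar f\log(\|f\|_2/\bar f)\le\|f\|_2\le\Lambda .$$
Apply Lemma 5 with $\Phi_0=2\Lambda$, $k=\lceil12C_0\Lambda/\varepsilon\rceil$, and $\delta=\varepsilon/12$. The error is at most $\varepsilon$, and the length is $O(\Lambda/\varepsilon)$.

**The rank bound for $\varepsilon\ge1/m$.** Take $\Lambda=m$, and let $J$ be the least integer with $4^J\ge m/\varepsilon$. In phase $j=0,\dots,J$, apply Lemma 5 with $k=32C_02^j$ and $\delta=\varepsilon/12$.

We claim that $\mathbb E\Phi\le2m\,2^{-j}$ before phase $j$. This holds for $j=0$. If it holds for $j$, then phase $j$ has $\gamma=m4^{-j}/16$. For $j<J$ we also have $\varepsilon\le m2^{-j}$, so the phase ends with
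$$\mathbb E\Phi\le4\gamma+\sqrt{m\gamma}+\varepsilon/2\le\big(\tfrac14+\tfrac14+\tfrac12\big)\,m2^{-j}.$$
This proves the claim. Phase $J$ ends with $\mathbb E\,\mathsf D\le3m4^{-J}/16+\varepsilon/2\le\varepsilon$. The total length is
$$O\big(2^J+(J+1)\log(2m/\varepsilon)\big)=O\big(\sqrt{m/\varepsilon}\big),$$
which has the required order when $\varepsilon m\ge1$.

**The rank bound for $\varepsilon<1/m$.** First use $O(m)$ bits to reach $\mathbb E\,\mathsf D\le1/m$. Fix a resulting state with $\bar f>0$, and let $t\in(0,1/2]$ and $\delta=\varepsilon/10$.

The first party announces $\mathbb E_\beta\operatorname{kl}(f(X,\cdot),\bar f)$, whose overall mean is at most $1/m$. Let $r$ be the rounded value. Let $K$ be the set of nonnegative functions $h$ on the support of $\beta$ that lie in the span of the rows of $f$ and satisfy $\mathbb E_\beta\operatorname{kl}(h,\bar f)\le r$. This set is compact and convex, and has dimension at most $m$.

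Choose a maximal pairwise disjoint family of sets $(1-t)h_j+tK$ with $h_j\in K$. These sets lie in $K$, so by volume there are at most $t^{-m}$ of them. By maximality, the row $h=f(X,\cdot)$ satisfies
$$\tilde h:=(1-t)h+ty=(1-t)h_j+ty'$$
for some $j$ and some $y,y'\in K$. The first party sends $j$. The second party announces the value at $Z$ of
$$\hat h=(1-t)h_j+t\bar f .$$

We claim that $\mathbb E_\beta\operatorname{kl}(h,\hat h)\le C_1tr$ for an absolute constant $C_1\ge1$. By convexity and (1),
$$\mathbb E_\beta\operatorname{kl}(\tilde h,\hat h)\le tr,\qquad \mathbb E_\beta\big(\sqrt h-\sqrt{\tilde h}\big)^2\le t\,\mathbb E_\beta\big(\sqrt h-\sqrt y\big)^2\le4tr .$$
So it suffices to prove the pointwise inequality
$$\operatorname{kl}(h,\hat h)\le C\big[(\sqrt h-\sqrt{\tilde h})^2+\operatorname{kl}(\tilde h,\hat h)\big].$$

- Where $h\le8\hat h$, (1) gives $\operatorname{kl}(h,\hat h)\le15(\sqrt h-\sqrt{\hat h})^2$. The triangle inequality and (1) finish this case.
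- Where $h>8\hat h$, the bound $h\le2\tilde h$ gives $\tilde h>4\hat h$ and $\operatorname{kl}(h,\hat h)\le\operatorname{kl}(2\tilde h,\hat h)$. The ratio $\operatorname{kl}(2w,1)/\operatorname{kl}(w,1)$ is bounded on $w\ge4$, which finishes this case.

By (1), $\mathbb E_\beta\hat h\le2\bar f+2r$. So the second announced number has overall mean at most $6\le S$, and the overflow bound of A.5 applies to both announcements. The total error is at most
$$C_1t(1/m+\delta)+5\delta .$$
This is at most $\varepsilon$ for $t=\varepsilon m/(4C_1)$. The total length is
$$O\big(m+m\log(1/t)+\log(2m/\varepsilon)\big)=O\big(m\log(2/(\varepsilon m))\big),$$
as required. $\square$

### A.7 Proof of Lemma 8

We first find a partition $\mathcal R$ of the stated size and a function $h$, constant on its rectangles, with $\mathbb E|g^\star-h|\le8\sqrt\varepsilon$. Note that $\mathbb E(g^\star)^2\le2$.

If $\varepsilon_{\rm loss}\le\varepsilon$, take the partition of the transcript and $h=g_T$. Lemma 2 and Cauchy–Schwarz give
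$$\mathbb E|g^\star-g_T|\le2\sqrt\varepsilon\,\|1+g^\star+g_T\|_2\le8\sqrt\varepsilon .$$

If $\varepsilon_{\rm ind}\le\varepsilon$, define $A,B,\bar f$ on each rectangle of the transcript as in Section 3.1, with $f=g^\star$. Read $0/0$ as zero. Replacing $P$ on each rectangle by the product of its conditional marginals gives the density $AB/\bar f$ with respect to $Q$. By Pinsker's inequality,
$$\mathbb E|g^\star-AB/\bar f|\le\sqrt{2\varepsilon}.$$

Put $\delta=\sqrt\varepsilon$. Let $\hat A$ be $\min\{A,1/\delta\}$ rounded down to a multiple of $\delta$, and define $\hat B$ likewise. Each takes at most $2/\varepsilon$ values, and
$$\mathbb E[A-\hat A]\le\delta+\delta\,\mathbb EA^2\le3\delta .$$
Refine the partition by these values and take $h=\hat A\hat B/\bar f$. Within an original rectangle, $A$ and $B$ are independent with mean $\bar f$. Therefore
$$\mathbb E|AB/\bar f-h|\le\mathbb E\frac{(A-\hat A)B+A(B-\hat B)}{\bar f}\le6\delta,$$
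and again $\mathbb E|g^\star-h|\le8\sqrt\varepsilon$.

Now let $W=g^\star-\mathbb E[g^\star\mid\mathcal R]$. Conditional expectation is a contraction in $L^1$ and $L^4$, so $\|W\|_1\le16\sqrt\varepsilon$ and $\|W\|_4^2\le4\|g^\star-1\|_4^2\le8v$. By Hölder's inequality,
$$\|W\|_2^3\le\|W\|_1\|W\|_4^2\le128\,v\sqrt\varepsilon .$$
Raising this to the power $2/3$ proves the lemma. $\square$

### A.8 Proof of Proposition 9

Let $e(x)\in\mathbb R^{sb}$ be the concatenation of the one-hot encodings of the tokens. Then $g^\star(x,z)=\frac bs\,e(x)^\top e(z)$ is a positive semidefinite kernel with diagonal $b$, so $\Lambda=b$. The ratio defining $V(H)$ equals $b^2$ with probability $b^{-2}$ and is zero otherwise. So $1+V(H)=b^2$.

Put $v=(b-1)/s\le1$. Under $Q$, the variable $g^\star-1$ is the average of $s$ independent centered variables. Each has variance $b-1$ and absolute value at most $b-1$. Hence $\mathbb E(g^\star-1)^2=v$ and $\mathbb E(g^\star-1)^4\le3v^2+v^3\le4v^2$.

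We claim that every partition $\mathcal R$ into $N$ rectangles satisfies
$$\log(4N)<s/192\quad\Longrightarrow\quad\mathbb E\operatorname{var}(g^\star\mid\mathcal R)\ge v/384. \tag{5}$$

We use the convex distance inequality (Talagrand, 1995, Theorem 4.1.1).

> If $X$ has independent coordinates, then $\mathbb E\exp(d_c(X,E)^2/4)\le1/\Pr(X\in E)$. Here $d_c(x,E)^2$ is the minimum of $\sum_j\nu\{y:y_j\ne x_j\}^2$ over distributions $\nu$ on $E$.

Two one-hot vectors are at distance at most $\sqrt2$. So, by Jensen's inequality,
$$\mathbb E\operatorname{dist}\big(e(X),\operatorname{conv}e(E)\big)^2\le8\log\frac1{\Pr(X\in E)} . \tag{6}$$

Rectangles of mass at least $1/(2N)$ carry at least half of $Q$. Fix such a rectangle $F\times G$. Let $C_F$ and $C_G$ be the covariances of $e$ on its two sides. Both are supported on the space $\mathcal U_0$ of vectors whose blocks each sum to zero, which has dimension $n=s(b-1)$. The unconditional covariance of $e(X)$ is $1/b$ times the projection onto $\mathcal U_0$.

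Let $\mathcal U\subseteq\mathcal U_0$ be spanned by the eigenvectors of $C_F$ with eigenvalue below $1/(8b)$, and let $q=\dim\mathcal U$. The function
$$\omega(y)=\big\|\Pi_{\mathcal U}\big(y-\mathbb E[e(X)\mid X\in F]\big)\big\|$$
is convex and $1$-Lipschitz. By Markov's inequality, $\omega(e(x))\le\frac12\sqrt{q/b}$ on at least half of $F$, which is a set of probability at least $1/(4N)$. On the other hand, $\mathbb E\,\omega(e(X))^2\ge q/b$. By (6),
$$\sqrt{q/b}\le\tfrac12\sqrt{q/b}+\sqrt{8\log(4N)} .$$
Thus $q\le32b\log(4N)<sb/6\le n/3$.

It follows that $C_F\succeq\Pi_F/(8b)$ for a projection $\Pi_F$ within $\mathcal U_0$ of rank at least $2n/3$. The same holds for $C_G$. The two ranges intersect in dimension at least $n/3$, so $\operatorname{tr}(\Pi_F\Pi_G)\ge n/3$.

The variance of a kernel under a product distribution is at least the squared $L^2$ norm of its centered part. Therefore
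$$\operatorname{var}(g^\star\mid F\times G)\ge\frac{b^2}{s^2}\operatorname{tr}(C_FC_G)\ge\frac n{192s^2}=\frac v{192}.$$
This proves (5).

Finally, suppose a conversation of length at most $c_1s$ has one of its errors at most $\varepsilon=c_1b/s\le2c_1v$. For small $c_1$, Lemma 8 gives a partition with expected conditional variance below $v/384$. It has $N\le2^{c_1s+2}(s/c_1)^2$ rectangles. For $c_1$ small and then $s_0$ large, this contradicts (5). $\square$

### A.9 Proof of Proposition 10

Lemma 8 applies with $v=1/s$. Let $F\times G$ be a rectangle of positive mass, and let $C_F,C_G$ be the covariances of the views on its two sides.

The uniform distribution on $F$ has differential entropy $\log(2^sp_X(F))$. Gaussians maximize entropy for a given covariance, so
$$(\det C_F)^{1/s}\ge\frac{4}{2\pi e}\,p_X(F)^{2/s}\ge\frac15\,p_X(F)^{2/s},$$
and likewise for $G$. By the AM/GM inequality,
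$$\operatorname{var}(g^\star\mid F\times G)\ge\frac{\operatorname{tr}(C_FC_G)}{s^2}\ge\frac{(\det C_F\det C_G)^{1/s}}s\ge\frac v{25}\,Q(F\times G)^{2/s}.$$
By convexity, a partition into $N$ rectangles therefore has expected conditional variance at least $vN^{-2/s}/25$.

Comparing with Lemma 8 gives $N^{-2/s}\le650(\varepsilon s)^{1/3}$, and so $\log_2N\ge\frac s6\log_2\frac1{\varepsilon s}-5s$. Since $N\le2^{k+2}/\varepsilon^2$,
$$k\ge\Big(\frac s6-2\Big)\log_2\frac1{\varepsilon s}-5s-2-2\log_2s .$$
For $s\ge24$, this implies the claim. $\square$

### A.10 Proof of Theorem 11

For (a), use Proposition 9 with $s=\lfloor c_1b/(2\varepsilon)\rfloor$. If $\varepsilon_0$ is small, then $s\ge\max\{b,s_0\}$. Since $c_1b/s>\varepsilon$, more than $c_1s\ge cb/\varepsilon$ bits are needed.

For (b), take $b=1+\lceil\sqrt{2\varepsilon m/c_1}\rceil$ and $s=\lfloor m/b\rfloor$. Then $sb\le m$ and $c_1b/s\ge c_1b^2/m>\varepsilon$. For small $\varepsilon_0$ and large $m_0$, we also have $s\ge\sqrt m\ge\max\{b,s_0\}$. Proposition 9 gives the lower bound
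$$c_1s\ge c\min\{m,\sqrt{m/\varepsilon}\}.$$
This has the required order whenever $\varepsilon m$ is at least a fixed positive constant. When $\varepsilon m$ is below a sufficiently small constant, Proposition 10 with $s=\lfloor m/2\rfloor$ gives the lower bound $cm\log(1/(\varepsilon m))$. $\square$

### A.11 Proof of Proposition 12

We use a symmetric version of the index problem (Kremer et al., 1999). Let $X=(U,J,\Theta)$ and $Z=(U',J',\Theta')$ have uniform marginals on $\{\pm1\}^n\times[n]\times\{\pm1\}$, and let
$$g^\star=1+\tfrac12\big(\Theta'U_{J'}+\Theta U'_J\big).$$
Then $P$ is the uniform mixture of $4n$ product distributions. They are obtained by conditioning $Q$ on the rectangles $\{U_j=\theta\}\times\{J'=j,\Theta'=\theta\}$ and on their mirror images.

The functions $U_j$ and $\sqrt n\,\Theta\,\mathbf 1\{J=j\}$ are orthonormal and have mean zero. So $g^\star-1$ has $2n$ nonzero singular values, each equal to $1/(2\sqrt n)$. Thus $\Lambda=1+\sqrt n$.

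By symmetry, suppose the first party sends $k\le n/4$ bits. Let $W$ consist of the message together with $(J,\Theta)$. The coordinates of $U$ are independent of each other and of $(J,\Theta)$. By Pinsker's inequality,
$$\sum_j\mathbb E\big(\mathbb E[U_j\mid W]\big)^2\le2\sum_jI(U_j;W)\le2I(U;W)\le2k .$$
Hence
$$\mathbb E\operatorname{var}(g^\star\mid W,Z)\ge\tfrac14(1-2k/n)\ge\tfrac18 .$$
Now let $T$ consist of the message and $Z$. Then $\mathbb E(g^\star-g_T)^2\ge1/8$. Since $g^\star,g_T\le2$, Lemma 2 gives excess loss at least $1/800$. $\square$

## Appendix B. Approximate rank and factorization norm

Theorem 6 also applies to kernels that are not density ratios. Recall that $\gamma_2(G)$ is the least value of $\max_x\|u_x\|\max_z\|v_z\|$ over factorizations $G(x,z)=u_x^\top v_z$.

**Corollary 13.** *Let $F$ be a Boolean matrix, and let $G$ be a real matrix with $|F-G|\le1/3$ entrywise. For every product distribution and every $\varepsilon\in(0,1)$, some deterministic protocol computes $F$ with error probability at most $\varepsilon$ using*
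$$O\Big(\min\Big\{\frac{1+\gamma_2(G)}\varepsilon,\ \sqrt{\frac{1+\operatorname{rank}G}\varepsilon}\Big\}\Big)$$
*bits.*

*Proof.* The kernel $f=(3G+1)/5$ lies in $[0,2/5]$ where $F=0$, and in $[3/5,1]$ where $F=1$. Its operator norm is at most one, and its rank is at most $1+\operatorname{rank}G$. Under any product distribution, its trace norm is at most $1+\gamma_2(G)$.

Apply Theorem 6 with accuracy $\varepsilon/200$, and output $1$ exactly when $\mathbb E[f\mid T]\ge1/2$. A mistake requires $|f-\mathbb E[f\mid T]|\ge1/10$. Since $\operatorname{kl}(y,y')\ge(y-y')^2/2$ on $[0,1]^2$, the divergence is then at least $1/200$. Markov's inequality completes the proof. $\square$
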